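Claude

*Autonomous unpublished manuscript*

*Theory article*

# Scalarization, duality gaps and a critical dimension in separable set optimization

**Abstract:** In this paper, we study set optimization problems whose objective is a Minkowski sum of $N$ set-valued mappings with independent variables and compact values in the unit ball of $\mathbb R^d$, $d\ge 2$. We ask how closely their minimal solutions are described by additive scalarizations, which split the problem into $N$ scalar problems. For the order relation defined by the Minkowski difference, and for connected values, we prove that the worst-case duality gap is bounded independently of $N$ if and only if $d\le 3$. For $d\ge5$ its exact order is $N^{(d-4)/(2d-2)}$, and for $d=4$ it lies between constant multiples of $\sqrt{\log N}$ and $\log N$. Neither convexity nor continuity is assumed, and connectedness cannot be omitted. The same estimates hold for the upper and lower set less relations without connectedness. The upper bounds rest on a Shapley-Folkman theorem for families of convex bodies. Finally, for averages of identical connected-valued terms, we establish the Painlevé-Kuratowski convergence of the approximate minimal values when the tolerance decreases slowly enough.

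**Keywords:** set optimization; scalarization; duality gap; Shapley-Folkman theorem; Minkowski difference; Painlevé-Kuratowski convergence

**Mathematics Subject Classification:** 49J53, 90C26, 90C29, 90C46, 52A27

---

## 1. Introduction

Set optimization deals with decisions whose outcome is a set of vectors. Such decisions occur in robust multiobjective optimization, mathematical economics and control; see [1] and the references therein. Under the set criterion of Kuroiwa [2], two decisions are compared through an order relation between their outcome sets. Karaman et al. [3] used the Minkowski difference to define a partial order of this kind, the $m$-relation. It prefers one set to another when a translate of the first, by an element of the ordering cone, fits inside the second.

Scalarization is the main tool for analyzing these problems. Hernández and Rodríguez-Marín [4] developed nonlinear scalarizations for the lower set less relation. Jahn [5] described set comparisons by support functions under convexity assumptions, and Eichfelder et al. [6] approximated nonconvex set problems by families of multiobjective problems. For the $m$-relation, Li and Xu [7] worked with an oriented distance function and measured errors by the unit ball. Li and Yang [8] characterized approximate solutions by a nonlinear function $I_e^m$ and used it to study convergence and well-posedness. They also observed that $I_e^m$, where finite, is subadditive under Minkowski addition [8, Proposition 3.2 (iv)].

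This observation is our starting point. Suppose that the objective is a sum of $N$ terms, each with its own decision variable. A subadditive scalarization still couples all the decisions, whereas an additive one produces $N$ separate scalar problems. One would like to know how much is lost by using only the latter.

For single-valued objectives the answer is classical. The Shapley-Folkman theorem [9, 10] shows that the loss is bounded independently of $N$. Aubin and Ekeland [11] turned this into an estimate of the duality gap, which was refined by Udell and Boyd [12] and by Bi and Tang [13]. All these bounds grow with the number of objectives or coupling constraints. A comparison of two sets involves one inequality for every direction, so they give no information in set optimization.

Motivated by this question, we estimate the worst-case gap for $N$ terms with compact connected values in the unit ball of $\mathbb R^d$. Up to factors depending only on $d$, we obtain the following.

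| Number of objectives | Worst-case duality gap |
|---|---|
| $d=2,3$ | bounded |
| $d=4$ | at least $\sqrt{\log N}$, at most $\log N$ |
| $d\ge5$ | $N^{(d-4)/(2d-2)}$ |

Thus the Aubin-Ekeland principle extends to set optimization for two and three objectives, and fails from four objectives on. The lower bounds are attained at well-posed solutions of problems with convex values. We do not determine the exact order for $d=4$.

The closest earlier results concern the approximation of zonoids by sums of segments. There, Bourgain et al. [14] proved a lower bound by spherical harmonics, and Matoušek [15] and Siegel [16] proved matching upper bounds by partial coloring. We borrow both methods. Our upper bound has to treat arbitrary convex bodies and select exactly one from each family. Our lower bound has to produce a minimal solution and, for $d=4$, accumulate the contributions of many scales.

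The rest of the paper proceeds as follows. Section 2 fixes the notation and states the known lemmas that we use. Section 3 proves two convexification theorems. Section 4 derives the scalarization theorem, and Section 5 shows its sharpness and treats the set less relations. Section 6 discusses convergence.

## 2. Preliminaries

Throughout, $d\ge2$ and $q=d-1$. We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere of $\mathbb R^d$, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. The cone $K\subseteq\mathbb R^d$ is closed, convex and pointed, $K^*$ is its dual cone, and $e\in\operatorname{int}K$ is fixed. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$, which may change from line to line. We put

$$\alpha=\frac12-\frac3{2q}=\frac{d-4}{2d-2},\qquad
\rho_d(N)=\begin{cases}1,& d\le3,\\ 1+\log N,& d=4,\\ N^\alpha,& d\ge5.\end{cases}$$

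A *convex body* is a nonempty compact convex set. The support function $h_A(u)=\max_{a\in A}\langle a,u\rangle$ of a nonempty compact set satisfies $h_A=h_{\operatorname{conv}A}$ and $h_{A+B}=h_A+h_B$. For convex bodies, $A\subseteq B$ is equivalent to $h_A\le h_B$, and the Hausdorff distance is $H(A,B)=\max_{\mathbb S}|h_A-h_B|$; see [17].

The Minkowski difference is $B\dot-A=\{y:y+A\subseteq B\}$. The relations of [3] are

$$A\le^mB\iff (B\dot-A)\cap K\ne\emptyset,\qquad A<^mB\iff (B\dot-A)\cap\operatorname{int}K\ne\emptyset .$$

Let $G_1,\dots,G_N$ be arbitrary nonempty sets, and let $F_i(a)$ be a nonempty compact subset of $\mathbb B$ for each $a\in G_i$. We consider the separable problem

$$\text{(SOP)}\qquad \min\ F(x)=F_1(x_1)+\dots+F_N(x_N)\quad\text{s.t. } x\in G=G_1\times\dots\times G_N .$$

The restriction to $\mathbb B$ is a normalization, since all our estimates scale with the radius.

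**Definition 2.1.** [3, 8] Let $\epsilon\ge0$. A point $x\in G$ is called

(i) an $m$-minimal solution if $y\in G$ and $F(y)\le^mF(x)$ imply $F(y)=F(x)$;

(ii) a weak $\epsilon$-$m$-minimal approximate solution if no $y\in G$ satisfies $F(y)+\epsilon e<^mF(x)$.

The corresponding sets are denoted by $E_m(G)$ and $W_m(\epsilon,G)$. We have $E_m(G)\subseteq W_m(0,G)$ by [8, Proposition 2.3]. As in [7], we also measure errors by the ball.

**Definition 2.2.** The *defect* of $x\in G$ is

$$\theta(x)=\sup\{r\ge0: F(y)+r\mathbb B\le^mF(x)\text{ for some }y\in G\}.$$

**Proposition 2.3.** *If $x\in W_m(\epsilon,G)$, then $\theta(x)\le\epsilon|e|$.*

*Proof.* Suppose that $F(y)+r\mathbb B+k\subseteq F(x)$ with $k\in K$ and $r>\epsilon|e|$. Then $k'=k+(r/|e|-\epsilon)e$ lies in $\operatorname{int}K$, and $F(y)+\epsilon e+k'\subseteq F(x)$. This is a contradiction. □

**Lemma 2.4.** (Shapley-Folkman [9, 10]) *If $S$ is a finite sum of nonempty compact subsets of $\mathbb B$, then $\operatorname{conv}S\subseteq S+2d\,\mathbb B$.*

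**Lemma 2.5.** (Lovett and Meka [18]) *Let $w_1,\dots,w_p\in\mathbb R^n$ be unit vectors, and let $c_1,\dots,c_p\ge0$ satisfy $\sum_s\exp(-c_s^2/16)\le n/16$. For every $t\in[-1,1]^n$ there is $t'\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $|\langle t'-t,w_s\rangle|\le c_s$ for all $s$.*

In [18] the coordinates are within an arbitrarily small $\delta$ of $\pm1$. The form above follows by compactness.

Norms of functions on $\mathbb S$ refer to the normalized surface measure $dv$. Let $\mathcal H_n$ be the space of spherical harmonics of degree $n$, and let $Z_n(u,v)$ be its reproducing kernel. The cosine transform is $T\xi(u)=\int_{\mathbb S}|\langle u,v\rangle|\,\xi(v)\,dv$. If $\xi\ge0$, then $T\xi$ is the support function of an origin-symmetric convex body.

**Lemma 2.6.** *Let $d\ge3$.*

*(i) [19, Chapter 3] For $n\ge1$, $Z_n(v,v)=\dim\mathcal H_n\ge cn^{d-2}$. For even $n\ge2$, $T$ acts on $\mathcal H_n$ as multiplication by a number of modulus at least $cn^{-(d+2)/2}$.*

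*(ii) [20] If $\omega\in C^\infty(\mathbb R)$ is supported in $[1/2,2]$, then there is a constant $C_{\omega,d}$ such that, for all $j\ge0$ and $u,v\in\mathbb S$,*

$$\Big|\sum_n\omega(2^{-j}n)Z_n(u,v)\Big|\le C_{\omega,d}\,2^{jq}\,(1+2^j|u-v|)^{-d}.$$

## 3. Convexification of Minkowski sums

Problem (SOP) is nonconvex in two ways: the family of values need not be convex, and neither need the individual values. This section treats the two difficulties in turn. We begin with a net construction going back to Dudley [21].

**Lemma 3.1.** *Let $Q\subseteq2\mathbb B$ be a convex body. For each $u\in\mathbb S$, choose $z(u)\in Q$ with $\langle z(u),u\rangle=h_Q(u)$. For every $j\ge0$ there are a set $U_j\subseteq\mathbb S$ of at most $C_02^{jq}$ points and a map $\pi_j:\mathbb S\to U_j$ such that*

$$|u-\pi_j(u)|\le2^{-j},\qquad |z(u)-z(\pi_j(u))|\le2^{-j}\qquad(u\in\mathbb S).$$

*Here $C_0$ depends only on $d$.*

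*Proof.* Choose $s(u)\ge1$ so that $\zeta(u)=z(u)+s(u)u$ has norm $3$. The metric projection of $\zeta(u)$ onto $Q+\mathbb B$ is $z(u)+u$. This projection is nonexpansive, and $\langle z(u)-z(v),u-v\rangle\ge0$. Hence

$$|\zeta(u)-\zeta(v)|^2\ge|z(u)-z(v)+u-v|^2\ge|z(u)-z(v)|^2+|u-v|^2 .$$

It suffices to choose $U_j$ so that $\zeta(U_j)$ is a maximal $2^{-j}$-separated subset of $\zeta(\mathbb S)\subseteq3\mathbb S$. □

**Lemma 3.2.** *Let $A_l,B_l\subseteq\mathbb B$, $1\le l\le n$, be convex bodies, and let $t\in[-1,1]^n$. There is $t'\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that*

$$\max_{u\in\mathbb S}\Big|\sum_{l=1}^n(t_l'-t_l)\big(h_{A_l}(u)-h_{B_l}(u)\big)\Big|\le Cn^\alpha .$$

*Proof.* If $n<32dC_0$, any $t'\in\{-1,1\}^n$ will do. Otherwise, let $j_0\ge0$ be the largest integer with $32dC_02^{j_0q}\le n$, so that $2^{-j_0}\le Cn^{-1/q}$. Fix $J>j_0$ with $\sqrt n\,2^{-3J/2}\le2^{-3j_0/2}$.

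Choose points $a_l(u)\in A_l$ and $b_l(u)\in B_l$ maximizing $\langle\cdot,u\rangle$. Apply Lemma 3.1 to

$$Q=\frac1n\sum_l(A_l+B_l),\qquad z(u)=\frac1n\sum_l\big(a_l(u)+b_l(u)\big).$$

For $v\in\mathbb S$, define the linear map $M_v:\mathbb R^d\to\mathbb R^n$ by $(M_vy)_l=\langle a_l(v)-b_l(v),y\rangle$. The sum to be estimated is $\langle t'-t,M_uu\rangle$.

We first claim that

$$|M_uu-M_vu|^2\le2n\,|u-v|^2\,|z(u)-z(v)|.\tag{3.1}$$

Put $\delta_l=\langle a_l(u)-a_l(v),u\rangle$ and $\delta_l'=\langle b_l(u)-b_l(v),u\rangle$. By the choice of the points,

$$0\le\delta_l\le\langle a_l(u)-a_l(v),u-v\rangle\le2|u-v|,$$

and likewise for $\delta'_l$. Therefore

$$\sum_l(\delta_l-\delta_l')^2\le2|u-v|\sum_l(\delta_l+\delta'_l)\le2n|u-v|\,\langle z(u)-z(v),u-v\rangle,$$

which proves (3.1).

Next, we apply Lemma 2.5 to the following vectors.

- For each $v\in U_{j_0}$, take an orthonormal basis of the range of $M_v$, with threshold $0$.
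- For each $j_0<j\le J$ and $v\in U_j$, take an orthonormal basis of the range of $M_v-M_{\pi_{j-1}(v)}$, with threshold $4\sqrt{d(j-j_0)}$.

Each basis has at most $d$ elements. The hypothesis of the lemma holds because

$$dC_0\sum_{j\ge j_0}2^{jq}\exp(-d(j-j_0))\le2dC_02^{j_0q}\le n/16 .$$

Let $t'$ be the resulting point. Given $u\in\mathbb S$, put $u_J=\pi_J(u)$ and $u_{j-1}=\pi_{j-1}(u_j)$ for $j_0<j\le J$. Both $|u-u_j|$ and $|z(u)-z(u_j)|$ are at most $2^{1-j}$. Thus (3.1) gives $|M_uu-M_{u_j}u|\le4\sqrt n\,2^{-3j/2}$. Now write

$$M_uu=M_{u_{j_0}}u+\sum_{j=j_0+1}^J(M_{u_j}-M_{u_{j-1}})u+(M_uu-M_{u_J}u).$$

The first term is orthogonal to $t'-t$. The $j$th term of the sum has norm at most $16\sqrt n\,2^{-3j/2}$ and lies in one of the chosen ranges. For the last term we use $|t'-t|\le2\sqrt n$. We obtain

$$|\langle t'-t,M_uu\rangle|\le64d\sqrt n\sum_{j>j_0}\sqrt{j-j_0}\;2^{-3j/2}+8n2^{-3J/2}\le C\sqrt n\,2^{-3j_0/2}\le Cn^\alpha .\qquad\square$$

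We can now prove a Shapley-Folkman theorem in the space of convex bodies.

**Theorem 3.3.** *For $1\le i\le N$, let $\mathcal A_i$ be a finite family of convex bodies in $\mathbb B$, and let $p_i$ be a probability vector on $\mathcal A_i$. Then there are $A_i\in\mathcal A_i$ such that*

$$H\Big(\sum_{i=1}^NA_i,\ \sum_{i=1}^N\sum_{A\in\mathcal A_i}p_i(A)A\Big)\le C\rho_d(N).$$

*The constant does not depend on the sizes of the families.*

*Proof.* Let $s_i$ be the size of the support of $p_i$, and put $\nu=\sum_i(s_i-1)$. We modify the vectors $p_i$ step by step until $\nu=0$.

Suppose that $\nu\ge1$. Form $\lfloor s_i/2\rfloor$ disjoint pairs in the support of each $p_i$. The total number $n_0$ of pairs satisfies $\nu/2\le n_0\le\nu$. The mass of a pair is at most $1$, and the masses add up to at most $N$. Keep the $n=\lceil n_0/2\rceil$ lightest pairs. Then $\nu/4\le n\le\nu$, and each retained pair has mass at most $w^*=\min\{1,4N/\nu\}$.

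Let the $l$th retained pair consist of bodies $A'_l$ and $B'_l$, and write their probabilities as $w_l(1+t_l)/2$ and $w_l(1-t_l)/2$. Apply Lemma 3.2 to $(w_l/w^*)A'_l$ and $(w_l/w^*)B'_l$, and replace $t$ by $t'$. Each $p_i$ remains a probability vector. The number $\nu$ decreases by at least $n/2\ge\nu/8$. The body $\sum_i\sum_Ap_i(A)A$ moves by at most

$$Cw^*n^\alpha\le C\min\{1,N/\nu\}\,\nu^\alpha$$

in the Hausdorff distance.

The successive values of $\nu$ decrease by a factor of at most $7/8$. Since $\alpha<1$, the steps with $\nu>N$ contribute at most $C\sum N\nu^{\alpha-1}\le CN^\alpha$. The remaining steps contribute at most $C\sum\nu^\alpha$, where $1\le\nu\le N$. This is at most $C$, $C(1+\log N)$ or $CN^\alpha$ according as $\alpha<0$, $\alpha=0$ or $\alpha>0$. □

Lemma 2.4 does not suffice to handle nonconvex values. The $m$-relation requires exact containment, which arbitrarily small holes can prevent. The next theorem excludes holes away from the boundary of the convex hull.

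**Theorem 3.4.** *Let $A_1,\dots,A_N\subseteq\mathbb R^d$ be nonempty compact connected sets of diameter at most $D$, and let $S=\sum_iA_i$. Then*

$$(\operatorname{conv}S)\dot-r\mathbb B\subseteq S\qquad\text{for every }r>(d-1)D.$$

*Proof.* Let $p+r\mathbb B\subseteq\operatorname{conv}S$, and take $\eta>0$ with $r-N\eta>(d-1)(D+\eta)$. Choose finite sets $V_i\subseteq A_i$ with $A_i\subseteq V_i+\eta\mathbb B$, and put $P=\sum_i\operatorname{conv}V_i$. Comparing support functions gives

$$p+(r-N\eta)\mathbb B\subseteq P.\tag{3.2}$$

The open $\eta$-neighborhood of $A_i$ is connected and hence path connected. So there are a path $\gamma_i:[0,1]\to A_i+\eta\mathbb B$ and times $\tau_{i,v}$ with $\gamma_i(\tau_{i,v})=v$ for $v\in V_i$. On the simplex $\Delta_i$ of probability vectors on $V_i$, define

$$\beta_i(\lambda)=\sum_v\lambda_vv,\qquad \psi_i(\lambda)=\gamma_i\Big(\sum_v\lambda_v\tau_{i,v}\Big).$$

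These continuous maps agree at the vertices and differ by at most $D+\eta$ everywhere. On $\Pi=\prod_i\Delta_i$, put $\beta=\sum_i\beta_i$ and $\psi=\sum_i\psi_i$. Then $\beta(\Pi)=P$ and $\psi(\Pi)\subseteq S+N\eta\mathbb B$.

We construct a continuous right inverse of $\beta$, as in the theory of fiber polytopes [22]. Every edge of a fiber $\Pi\cap\beta^{-1}(y)$ is parallel to a line of the form $\operatorname{span}(E-E)\cap\ker\beta$, where $E$ is a face of $\Pi$. There are finitely many such lines. Choose a linear functional $\ell$ vanishing on none of them. Then $\ell$ has a unique minimizer $\sigma(y)$ on the fiber over each $y\in P$. Let $\Sigma=\sigma(P)$.

The set $\Sigma$ is a union of faces of $\Pi$. Indeed, let $\lambda\in\Sigma$ lie in the relative interior of a face $E$, and let $\lambda'\in E$. Write $\lambda=s\lambda'+(1-s)\lambda''$ with $\lambda''\in E$ and $0<s\le1$. If $\lambda'\notin\Sigma$, there is $w\in\ker\beta$ with $\lambda'+w\in\Pi$ and $\ell(w)<0$. Then $\lambda+sw\in\Pi$, contrary to the minimality of $\lambda$.

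It follows that $\Sigma$ is compact. Hence $\sigma$, the inverse of the continuous bijection $\beta:\Sigma\to P$, is continuous.

Let $y\in\partial P$, and let $E\subseteq\Sigma$ be the face containing $\sigma(y)$ in its relative interior. Since $\beta$ is affine and injective on $E$, we have $\dim E\le d$. Equality would make $y$ an interior point of $P$, so $\dim E\le d-1$. Now $E$ is a product of faces of the simplices $\Delta_i$, and at most $d-1$ of these faces are not vertices. Therefore

$$|\psi(\sigma(y))-y|\le(d-1)(D+\eta)<|y-p|\qquad(y\in\partial P),$$

where the last inequality follows from (3.2).

Thus the linear homotopy between $\psi\circ\sigma$ and the identity avoids $p$ on $\partial P$. The Brouwer degree of $\psi\circ\sigma$ at $p$ is $1$, so $p\in\psi(\Pi)\subseteq S+N\eta\mathbb B$. Letting $\eta\to0$ gives $p\in S$. □

**Remark 3.5.** (i) As we recall it, the qualitative form of Theorem 3.4, with an unspecified constant depending on $d$, is the subject of the discussion [23], and we claim no priority for it. Kominers [24] recently used the Shapley-Folkman theorem to find interior points in sums of thick sets.

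(ii) The factor $d-1$ is optimal. For each $l<d$, take $n$ copies of the polygonal path through $0$, $\mathbf e_d$, $\mathbf e_d+\eta\mathbf e_l$, $\eta\mathbf e_l$. Then $D=\sqrt{1+\eta^2}$ and $\operatorname{conv}S=[0,n\eta]^{d-1}\times[0,n(d-1)]$. If none of the first $d-1$ coordinates of a point of $S$ lies in $\eta\mathbb Z$, then its last coordinate is at least $d-1$. It remains to take $\eta$ small and $n\eta$ large.

## 4. Scalarization for the approximate solution sets

Let $\mathcal M$ be the set of Borel probability measures $\mu$ on $\mathbb S$ whose barycenter $b(\mu)=\int u\,d\mu(u)$ lies in $K^*$. This set is nonempty and weak* compact. For $\mu\in\mathcal M$ and a nonempty compact set $A$, define

$$\phi_\mu(A)=\int_{\mathbb S}h_A\,d\mu .$$

The following variant of a representation theorem of Firey [25] shows that, on convex bodies, these are the only normalized additive scalarizations.

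**Proposition 4.1.** *A real function $\phi$ on convex bodies is Minkowski additive, increasing with respect to $\le^m$, and satisfies $\phi(\mathbb B)=1$ if and only if $\phi=\phi_\mu$ for some $\mu\in\mathcal M$.*

*Proof.* If $A+k\subseteq B$ with $k\in K$, then

$$\phi_\mu(A)\le\phi_\mu(A)+\langle b(\mu),k\rangle\le\phi_\mu(B).\tag{4.1}$$

This proves sufficiency.

Conversely, $L(h_A-h_B)=\phi(A)-\phi(B)$ defines an additive positive functional on the differences of support functions, with $L(1)=1$. These differences are dense in $C(\mathbb S)$ [17, Section 1.7]. Rational homogeneity and positivity give $|L(f)|\le\|f\|_\infty$. So $L$ extends to a positive linear functional, represented by a probability measure $\mu$. Finally, $\{0\}\le^m\{k\}$ for $k\in K$, which yields $b(\mu)\in K^*$. □

For each $\mu\in\mathcal M$, the scalar problem

$$(\mathrm{SP}_\mu)\qquad\min\ \phi_\mu(F(x))\quad\text{s.t. }x\in G$$

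splits into $N$ independent problems.

**Definition 4.2.** For $x\in G$ and $\mu\in\mathcal M$, put

$$g_\mu(x)=\phi_\mu(F(x))-\inf_{y\in G}\phi_\mu(F(y))=\sum_{i=1}^N\Big(\phi_\mu(F_i(x_i))-\inf_{a\in G_i}\phi_\mu(F_i(a))\Big).$$

Let $g(x)=\min_{\mu\in\mathcal M}g_\mu(x)$. The *duality gap* at $x$ is $g(x)-\theta(x)$.

The minimum is attained because $\mu\mapsto g_\mu(x)$ is weak* lower semicontinuous. If $x\in W_m(0,G)$, the duality gap equals $g(x)$, the least suboptimality of $x$ in any of the problems $(\mathrm{SP}_\mu)$.

We now present the main result of this section.

**Theorem 4.3.** *Assume that all the sets $F_i(a)$ are connected. Then*

$$\theta(x)\le g(x)\le\theta(x)+C\rho_d(N)\qquad\text{for every }x\in G,$$

*where $C$ depends only on $d$.*

*Proof.* If $F(y)+r\mathbb B\le^mF(x)$, then (4.1) gives $\phi_\mu(F(y))+r\le\phi_\mu(F(x))$ for all $\mu\in\mathcal M$. Hence $\theta(x)\le g(x)$.

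For the other inequality, let $s<g(x)$. Consider the convex set $\mathcal D\subseteq C(\mathbb S)$ of all functions

$$f+\langle k,\cdot\rangle+s-h_{F(x)},$$

where $k\in K$ and $f$ is a finite convex combination of functions $h_{F(y)}$ with $y\in G$.

We claim that some member of $\mathcal D$ is negative everywhere. Otherwise, $\mathcal D$ can be separated from the open convex cone of such functions. By the Riesz representation theorem, there is then a probability measure $\mu$ whose integral is nonnegative on $\mathcal D$. Scaling $k$ shows that $b(\mu)\in K^*$. Taking $k=0$ shows that $g_\mu(x)\le s$, a contradiction.

So there are $k\in K$, points $y^1,\dots,y^n\in G$ and a probability vector $\lambda$ such that

$$\sum_{i=1}^N\sum_{j=1}^n\lambda_jh_{F_i(y_i^j)}+\langle k,\cdot\rangle+s<h_{F(x)}\quad\text{on }\mathbb S.$$

Apply Theorem 3.3, with constant $C_1$, to the families $\{\operatorname{conv}F_i(y_i^j):1\le j\le n\}$. Since $G$ is a product, we obtain $y\in G$ with

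$$h_{F(y)}+\langle k,\cdot\rangle+s-C_1\rho_d(N)\le h_{F(x)}\quad\text{on }\mathbb S .$$

Put $r_0=s-C_1\rho_d(N)-2(d-1)$. If $0\le r<r_0$, then

$$F(y)+k+r\mathbb B+r'\mathbb B\subseteq\operatorname{conv}F(x)\qquad\text{for some }r'>2(d-1).$$

Theorem 3.4 with $D=2$ gives $F(y)+k+r\mathbb B\subseteq F(x)$. Thus $\theta(x)\ge r_0$, which is also trivially true when $r_0\le0$. Letting $s\uparrow g(x)$ completes the proof. □

**Corollary 4.4.** *Under the assumption of Theorem 4.3, for every $\epsilon\ge0$,*

$$\bigcup_{\mu\in\mathcal M,\ b(\mu)\ne0}\{x:g_\mu(x)\le\epsilon\langle b(\mu),e\rangle\}\ \subseteq\ W_m(\epsilon,G)\ \subseteq\ \bigcup_{\mu\in\mathcal M}\{x:g_\mu(x)\le\epsilon|e|+C\rho_d(N)\}.$$

*Proof.* Suppose that $F(y)+\epsilon e+k\subseteq F(x)$ with $k\in\operatorname{int}K$. If $b(\mu)\neq0$, then (4.1) gives $g_\mu(x)\ge\langle b(\mu),\epsilon e+k\rangle>\epsilon\langle b(\mu),e\rangle$. This proves the first inclusion. The second follows from Proposition 2.3 and Theorem 4.3. □

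**Remark 4.5.** Theorem 3.9 of [8] describes $W_m(\epsilon,G)$ through scalar problems that couple all the variables. Corollary 4.4 uses decoupled problems instead. For $d\le3$ it has the following consequence. Every $m$-minimal solution admits one measure $\mu$ such that, for each $\eta>0$, all but at most $C/\eta$ of its components are $\eta$-optimal in their own scalar problems. This holds however large $N$ is.

The following example shows that connectedness is essential in Theorem 4.3.

**Example 4.6.** Let $G_i=\{0,1\}$, $F_i(0)=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ and $F_i(1)=(2\sqrt d)^{-1}\mathbb B$. The set $F(0)$ is finite, while $F(y)$ is infinite for $y\ne0$. Hence $0\in E_m(G)$. Since $h_{F_i(0)}\ge1/\sqrt d$ on $\mathbb S$, we have $g(0)\ge N/(2\sqrt d)$.

## 5. The critical dimension for (SOP)

In this section, we show that the duality gap is unbounded when $d\ge4$. Put

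$$\rho_4^-(N)=\sqrt{\log N},\qquad \rho_d^-(N)=N^\alpha\quad(d\ge5).$$

**Lemma 5.1.** *Let $d\ge4$, and let $N$ be sufficiently large in terms of $d$. There are $N'\le N$, origin-symmetric convex bodies $A_i^+,A_i^-\subseteq\frac12\mathbb B$, and numbers $t_i\in(0,\frac12]$, $1\le i\le N'$, such that $\sum_it_i\ge c\rho_d^-(N)$ and the functions $f_i=\frac12(h_{A_i^+}-h_{A_i^-})$ satisfy*

$$\max_{\mathbb S}\sum_ix_if_i>\sum_i|x_i|t_i\qquad\text{for all }x\in\{-1,0,1\}^{N'}\setminus\{0\}.\tag{5.1}$$

*Proof.* Fix a nonzero smooth function $\omega\ge0$ supported in $(1,2)$, and put

$$\Psi_j(u,v)=\sum_n\omega(2^{-j}n)Z_n(u,v).$$

Lemma 2.6 (ii) gives $\|\Psi_j(\cdot,v)\|_1\le C$. The $L^2$ inner product of $\Psi_j(\cdot,v)$ and $\Psi_j(\cdot,v')$ is $\sum_n\omega^2(2^{-j}n)Z_n(v,v')$. For $v=v'$ and large $j$, it is at least $c2^{jq}$ by Lemma 2.6 (i).

Let $\kappa\ge1$, and let $X\subseteq\mathbb S$ be $\kappa2^{-j}$-separated. At most $C2^{sq}$ points of $X$ lie within distance $2^{s+1}\kappa2^{-j}$ of a given point of $\mathbb S$. Apply Lemma 2.6 (ii) to $\omega^2$. In each row of the Gram matrix of $\{\Psi_j(\cdot,v)\}_{v\in X}$, the off-diagonal entries then have absolute sum at most

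$$C2^{jq}\sum_{s\ge0}2^{sq}(2^s\kappa)^{-d}\le C\kappa^{-d}2^{jq}.$$

Fix $\kappa$ large, and then $j_1$ large with $\kappa2^{-j_1}\le1$, both depending only on $d$. Diagonal dominance gives

$$\Big\|\sum_{v\in X}a_v\Psi_j(\cdot,v)\Big\|_2^2\ge c2^{jq}\sum_{v\in X}a_v^2\qquad(j\ge j_1,\ a_v\in\mathbb R).\tag{5.2}$$

Let $R$ be the reflection changing the sign of the first coordinate. For $j\ge j_1$, let $V_j$ be a maximal $\kappa2^{-j}$-separated subset of $\{v\in\mathbb S:v_1\ge\frac12,\ v_2\ge\frac12\}$. Then $c2^{jq}\le|V_j|\le C2^{jq}$. The four sets $\pm V_j$, $\pm RV_j$ are at mutual distance at least $1$, so their union is $\kappa2^{-j}$-separated.

Let $J$ be the largest integer with $N':=\sum_{j=j_1}^J|V_j|\le N$. Then $2^{Jq}\ge cN$. Index the pairs $(j,v)$ with $j_1\le j\le J$ and $v\in V_j$ by $i=1,\dots,N'$, and set

$$\xi_i=c_0\big(\Psi_j(\cdot,v)+\Psi_j(\cdot,-v)-\Psi_j(\cdot,Rv)-\Psi_j(\cdot,-Rv)\big),\qquad w_i=2^{-3j}.$$

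Here $c_0=c_0(d)>0$ is chosen so that $\|\xi_i\|_1\le\frac14$. Define $A_i^\pm$ by $h_{A_i^\pm}=T(|\xi_i|\pm\xi_i)$. These are symmetric convex bodies in $\frac12\mathbb B$, and $f_i=T\xi_i$.

Each $\xi_i$ is even and involves only degrees in $(2^j,2^{j+1})$. In particular, different values of $j$ give orthogonal functions, before and after applying $T$. Let $f=\sum_ix_if_i$ with $x\in\{-1,0,1\}^{N'}$. Since $q-(d+2)=-3$, Lemma 2.6 (i) and (5.2) give

$$\|f\|_2^2\ge c_1^2\sum_i|x_i|w_i$$

for some $c_1=c_1(d)\in(0,1]$. Moreover, $f\circ R=-f$, so $\max f=\|f\|_\infty\ge\|f\|_2$.

Put $\bar w=\sum_iw_i$ and $t_i=c_1w_i/(2\sqrt{\bar w})$, so that $0<t_i\le\frac12$. Then

$$\max f\ge c_1\Big(\sum_i|x_i|w_i\Big)^{1/2}\ge\frac{c_1}{\sqrt{\bar w}}\sum_i|x_i|w_i=2\sum_i|x_i|t_i,$$

which proves (5.1). Finally, $\sum_it_i=c_1\sqrt{\bar w}/2$, and

$$\bar w\ge c\sum_{j=j_1}^J2^{j(d-4)}\ge c\,\rho_d^-(N)^2 .\qquad\square$$

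Recall from [8] that (SOP) is *DH-well-posed* at $\bar x\in W_m(0,G)$ if, for each $k\in K$, the diameter of $\{x:F(x)\le^mF(\bar x)+sk\}$ tends to $0$ as $s\downarrow0$.

**Theorem 5.2.** *Let $d\ge4$, and let $N$ be sufficiently large in terms of $d$. There is a problem (SOP), with convex values and $G_i\subseteq\{-1,0,1\}$, that has an $m$-minimal solution $\bar x$ at which it is DH-well-posed and*

$$g(\bar x)\ge c\,\rho_d^-(N).$$

*Proof.* Use the data of Lemma 5.1. For $i\le N'$, let $G_i=\{-1,0,1\}$ and

$$F_i(\pm1)=A_i^\pm,\qquad F_i(0)=\tfrac12(A_i^++A_i^-)+t_i\mathbb B .$$

For $i>N'$, let $G_i=\{0\}$ and $F_i(0)=\{0\}$. Take $\bar x=0$. For $x\in G$ with $x\ne0$, the function

$$h_{F(x)}-h_{F(0)}=\sum_{i\le N'}x_if_i-\sum_{i\le N'}|x_i|t_i$$

is even and, by (5.1), positive somewhere. So $F(x)$ is wider than $F(0)$ in some direction, and no translate of $F(x)$ lies in $F(0)$. Hence $0$ is $m$-minimal, and all the level sets in the definition of DH-well-posedness equal $\{0\}$.

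For each $\mu\in\mathcal M$ and $i\le N'$, the average of $\phi_\mu(F_i(1))$ and $\phi_\mu(F_i(-1))$ is $\phi_\mu(F_i(0))-t_i$. Therefore $g_\mu(0)\ge\sum_it_i\ge c\rho_d^-(N)$. □

Let $\operatorname{Gap}_d(N)$ be the supremum of $g(x)$ over all problems (SOP) with $N$ connected-valued terms and all $x\in E_m(G)$. Combining Theorems 4.3 and 5.2, we obtain the main result of the paper.

**Corollary 5.3.** *The sequence $\operatorname{Gap}_d(N)$ is bounded if and only if $d\le3$. For all large $N$,*

$$c\sqrt{\log N}\le\operatorname{Gap}_4(N)\le C\log N,$$

$$cN^{\frac{d-4}{2d-2}}\le\operatorname{Gap}_d(N)\le CN^{\frac{d-4}{2d-2}}\qquad(d\ge5).$$

**Remark 5.4.** (i) Apply (5.1) with $x\in\{-1,1\}^{N'}$. It shows that the distance in Theorem 3.3 can be as large as $c\rho_d^-(N)$, even when each family has at most two members. So that theorem is sharp for $d\ge5$, and its bound cannot be made independent of $N$ for $d=4$.

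(ii) Matoušek [15] obtained optimal approximations of zonoids by segments of equal length for $d\ge5$. The proof of Theorem 3.3 sums the same kind of series, whose exponent $\alpha$ changes sign at $d=4$. Theorem 5.2 shows that, for (SOP), this threshold is not an artifact of the method.

We close this section with the upper and lower set less relations [2]:

$$A\le^uB\iff A\subseteq B-K,\qquad A\le^lB\iff B\subseteq A+K .$$

Let $\Omega=\{v\in K^*:\langle v,e\rangle=1\}$, which is compact. Put $h_A^u(v)=h_A(v)$ and $h_A^l(v)=-h_A(-v)$. For $\diamond\in\{u,l\}$ and convex bodies $A,B$, the relation $A\le^\diamond B$ holds exactly when $h_A^\diamond\le h_B^\diamond$ on $\Omega$. Define

$$\theta^\diamond(x)=\sup\{t\ge0:F(y)+te\le^\diamond F(x)\text{ for some }y\in G\},$$

$$g^\diamond(x)=\min_\mu\ \sup_{y\in G}\int_\Omega\big(h^\diamond_{F(x)}-h^\diamond_{F(y)}\big)\,d\mu ,$$

where $\mu$ ranges over the probability measures on $\Omega$.

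**Theorem 5.5.** *Let $\diamond\in\{u,l\}$. The following assertions hold with constants depending only on $d$, $K$ and $e$.*

*(i) For every problem (SOP), with connected values or not, $\theta^\diamond\le g^\diamond\le\theta^\diamond+C\rho_d(N)$ on $G$.*

*(ii) If $d\ge4$ and $N$ is large, there are a problem (SOP) with convex values and a point $\bar x\in G$ such that $F(x)\le^\diamond F(\bar x)$ only for $x=\bar x$, and $g^\diamond(\bar x)\ge c\rho_d^-(N)$.*

*Proof.* (i) The first inequality follows by integration. For the second, let $s<g^\diamond(x)$. Separation in $C(\Omega)$, as in Theorem 4.3, gives a convex combination $f$ of the functions $h^\diamond_{F(y)}$ with $f+s<h^\diamond_{F(x)}$ on $\Omega$. By Theorem 3.3, there is $y\in G$ with

$$\operatorname{conv}F(y)+(s-C\rho_d(N))e\le^\diamond\operatorname{conv}F(x).$$

Choose $\lambda>0$ with $\lambda e+2d\,\mathbb B\subseteq K$. Apply Lemma 2.4 to $F(x)$ if $\diamond=u$, and to $F(y)$ if $\diamond=l$. It yields $F(y)+(s-C\rho_d(N)-\lambda)e\le^\diamond F(x)$, and (i) follows.

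(ii) For $\diamond=u$, start from the problem of Theorem 5.2. For $\diamond=l$, modify it by taking

$$F_i(\pm1)=A_i^\pm+t_i\mathbb B,\qquad F_i(0)=\tfrac12(A_i^++A_i^-)\qquad(i\le N').$$

By (5.1), for $x\ne0$ the function $h_{F(x)}-h_{F(0)}$ is positive somewhere in the first case and negative somewhere in the second. We must move these directions into the relevant cone.

Since $K$ is pointed, $K^*$ has interior points. Choose a spherical cap $U$ contained in $K^*$ if $\diamond=u$, and in $-K^*$ if $\diamond=l$. Choose a smooth map $\Phi:\mathbb S\to\mathbb S$ with $\Phi(U)=\mathbb S$. For example, project onto the tangent space at the center of $U$, dilate by a large factor, and apply the exponential map. Extend $\Phi$ to $\mathbb R^d$ by positive homogeneity.

For $a\in\mathbb B$, the Hessians of $\langle a,\Phi(\cdot)\rangle$ on $\mathbb S$ are uniformly bounded and annihilate the radial direction. So there is $\Lambda>0$ such that $\langle a,\Phi(v)\rangle+\Lambda|v|$ is convex in $v$ for all $a\in\mathbb B$. Taking the maximum over $a\in A$, we see that every convex body $A\subseteq\mathbb B$ determines a convex body $\tilde A\subseteq\mathbb B$ by

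$$h_{\tilde A}(v)=\frac{h_A(\Phi(v))+\Lambda|v|}{1+\Lambda}.$$

Replace each value $F_i(a)$ by its transform. This replaces $h_{F(x)}-h_{F(0)}$ by its composition with $\Phi$, divided by $1+\Lambda$. For $x\ne0$, the required sign now occurs on $U$, so $F(x)\le^\diamond F(0)$ fails.

In both cases, for $i\le N'$, the average of $h^\diamond_{F_i(1)}(v)$ and $h^\diamond_{F_i(-1)}(v)$ equals $h^\diamond_{F_i(0)}(v)-t_i|v|/(1+\Lambda)$. Since $|v|\ge1/|e|$ on $\Omega$, we conclude that $g^\diamond(0)\ge c\sum_it_i$. □

## 6. Convergence of the approximate minimal values

This section applies the scalarization theorem to averaged problems. Let $G_0$ be a nonempty set, and let $F_0$ be a mapping on $G_0$ with nonempty compact connected values in $\mathbb B$. Consider

$$(\mathrm{SOP}_N)\qquad\min\ F^N(x)=\frac1N\sum_{i=1}^NF_0(x_i)\quad\text{s.t. }x\in G_0^N .$$

Let $\theta_N$ be its defect, and let $\mathcal V_N(r)=\{F^N(x):\theta_N(x)\le r\}$ be its family of approximate minimal values.

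Let $\mathcal C$ be the Hausdorff closure of the finite Minkowski convex combinations of the bodies $\operatorname{conv}F_0(a)$, $a\in G_0$. It is compact by the Blaschke selection theorem. Let $\mathcal S$ consist of the members of $\mathcal C$ that minimize $\phi_\mu$ over $\mathcal C$ for some $\mu\in\mathcal M$.

We take limits in the space of nonempty compact sets with the metric $H$. The lower limit $\operatorname{Li}\mathcal V_N$ consists of the limits of sequences $A_N\in\mathcal V_N$, and the upper limit $\operatorname{Ls}\mathcal V_N$ consists of the limits along subsequences. Painlevé-Kuratowski convergence to $\mathcal S$ means that $\operatorname{Ls}\mathcal V_N\subseteq\mathcal S\subseteq\operatorname{Li}\mathcal V_N$.

**Theorem 6.1.** *There is $C_2=C_2(d)$ such that the following holds for all $r_N\ge0$ with $r_N\to0$.*

*(i) $\operatorname{Ls}\mathcal V_N(r_N)\subseteq\mathcal S$.*

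*(ii) If $r_N\ge C_2\rho_d(N)/N$ for all large $N$, then $\mathcal V_N(r_N)$ converges to $\mathcal S$ in the sense of Painlevé-Kuratowski.*

*Proof.* For $A\in\mathcal C$, put $\hat g(A)=\min_{\mu\in\mathcal M}\big(\phi_\mu(A)-\min_{\mathcal C}\phi_\mu\big)$. This function is nonnegative and $1$-Lipschitz, and its zero set is $\mathcal S$. We have $\inf_y\phi_\mu(F^N(y))=\min_{\mathcal C}\phi_\mu$. After scaling, Theorem 4.3 and Lemma 2.4 therefore give

$$\theta_N(x)\le\hat g(\operatorname{conv}F^N(x))\le\theta_N(x)+\frac{C\rho_d(N)}N,\qquad H\big(F^N(x),\operatorname{conv}F^N(x)\big)\le\frac{2d}N.\tag{6.1}$$

(i) Suppose that members of $\mathcal V_N(r_N)$ converge to $A$ along a subsequence. By (6.1), their convex hulls also converge to $A$. Hence $A\in\mathcal C$ and $\hat g(A)=0$.

(ii) Let $A\in\mathcal S$, and approximate it within $1/N$ by a finite convex combination of the bodies $\operatorname{conv}F_0(a)$. Apply Theorem 3.3 with every $p_i$ given by this combination. We obtain $x^N\in G_0^N$ with

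$$H(\operatorname{conv}F^N(x^N),A)\le C_2\rho_d(N)/N .$$

By (6.1) and the Lipschitz property, $\theta_N(x^N)\le C_2\rho_d(N)/N\le r_N$ for large $N$. Moreover, $F^N(x^N)\to A$. Thus $A\in\operatorname{Li}\mathcal V_N(r_N)$, and (i) completes the proof. □

Proposition 2.3 and Theorem 6.1 (i) give the following consequence.

**Corollary 6.2.** *Let $\epsilon_N\to0$, and let $x^N$ be a weak $\epsilon_N$-$m$-minimal approximate solution of $(\mathrm{SOP}_N)$. Then every Hausdorff cluster point of $F^N(x^N)$ belongs to $\mathcal S$.*

**Remark 6.3.** The convergence results of [8, Section 4] concern a fixed continuous objective and varying feasible sets. Here the number of decision variables tends to infinity, and no continuity is required. For $d\le3$, a tolerance of order $1/N$ suffices.

## References

1. A. A. Khan, C. Tammer, C. Zălinescu, *Set-valued optimization*, Springer, Berlin, 2015.
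2. D. Kuroiwa, On set-valued optimization, *Nonlinear Anal.*, **47** (2001), 1395–1400.
3. E. Karaman, M. Soyertem, İ. Atasever Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, *Positivity*, **22** (2018), 783–802.
4. E. Hernández, L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, *J. Math. Anal. Appl.*, **325** (2007), 1–18.
5. J. Jahn, Vectorization in set optimization, *J. Optim. Theory Appl.*, **167** (2015), 783–795.
6. G. Eichfelder, E. Quintana, S. Rocktäschel, A vectorization scheme for nonconvex set optimization problems, *SIAM J. Optim.*, **32** (2022), 1184–1209.
7. T. Y. Li, G. H. Xu, Scalarization and well-posedness for set optimization problems using generalized oriented distance function, *J. Ind. Manag. Optim.*, **21** (2025), 1584–1599.
8. T. Li, M. Yang, Scalarization, convergence and well-posedness in set optimization, *J. Ind. Manag. Optim.*, **22** (2026), 1194–1213.
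9. R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica*, **37** (1969), 25–38.
10. M. Fradelizi, M. Madiman, A. Marsiglietti, A. Zvavitch, The convexification effect of Minkowski summation, *EMS Surv. Math. Sci.*, **5** (2018), 1–64.
11. J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.*, **1** (1976), 225–245.
12. M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, *Comput. Optim. Appl.*, **64** (2016), 355–378.
13. Y. Bi, A. Tang, Duality gap estimation via a refined Shapley-Folkman lemma, *SIAM J. Optim.*, **30** (2020), 1094–1118.
14. J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, *Acta Math.*, **162** (1989), 73–141.
15. J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.*, **177** (1996), 55–73.
16. J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.
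17. R. Schneider, *Convex bodies: The Brunn-Minkowski theory*, 2nd ed., Cambridge University Press, 2014.
18. S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.*, **44** (2015), 1573–1582; Theorem 4 in arXiv:1203.5747.
19. H. Groemer, *Geometric applications of Fourier series and spherical harmonics*, Cambridge University Press, 1996.
20. F. Narcowich, P. Petrushev, J. Ward, Decomposition of Besov and Triebel-Lizorkin spaces on the sphere, *J. Funct. Anal.*, **238** (2006), 530–564.
21. R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory*, **10** (1974), 227–236.
22. L. J. Billera, B. Sturmfels, Fiber polytopes, *Ann. of Math.*, **135** (1992), 527–549.
23. fedja (pseudonym), Minkowski sum of small connected sets, MathOverflow discussion, cited from memory.
24. S. D. Kominers, An improved bound for sumsets of thick compact sets via the Shapley-Folkman theorem, arXiv:2604.04889.
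25. W. J. Firey, A functional characterization of certain mixed volumes, *Israel J. Math.*, **24** (1976), 274–281.
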